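# A Sharp Commission Threshold for Spread Betting Markets with Finitely Many Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birge, Feng, Keskin and Schultz showed that a market maker who is unsure which of two medians is correct can hold her regret to $O(\log T)$ against a strategic informed bettor, provided she may quote any line in an interval. They conjectured that a randomized version of their inertial policy stays nearly optimal when only finitely many lines are available. We disprove this conjecture and determine what is achievable instead. Suppose both medians are close enough to available lines, as when they are available lines themselves. Then there is an explicit critical commission. Below it, every policy, randomized or not, has linear worst-case regret. At and above it, one deterministic policy that uses neither the commission nor the horizon has uniformly bounded regret, while randomized inertial policies can still have linear regret. For symmetric grids and a known horizon, we find the optimal regret below the threshold up to an additive $O(\log T)$. It is attained by regularly quoting the worst available line on purpose. Away from the critical value, and for a bettor who knows the horizon, the bounded/linear dichotomy extends to finitely many hypotheses and, separately, to random blocking.

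*Key words:* spread betting, market making, discrete prices, market manipulation, regret lower bound, repeated games with incomplete information

---

## 1. Introduction

### 1.1. Background and Overview

A spread bet is a wager on whether an outcome, such as a winning margin, ends above or below a posted line. Margins are integers, so a bookmaker cannot move her line by arbitrarily small amounts. Bettors exploit this by *middling*: they bet "above" at one line and "below" at the next, and win both bets if the outcome lands in between.

Birge, Feng, Keskin and Schultz (2021), henceforth BFKS, model a market maker ("she") who learns the correct line from anonymous bets. Some bets come from an unbiased crowd. The others come from an informed bettor ("he"), who may bluff. BFKS show that Bayesian pricing can be manipulated, and that an *inertial policy*, which moves the line in small and shrinking steps, has regret $O(\log T)$ over $T$ bets. That policy needs a continuum of lines. In their Section 7, BFKS conjecture that with suitable randomization it remains nearly optimal on a finite set of lines.

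The conjecture is plausible, since a lottery over two lines looks like a substitute for the line between them. We test it by asking three questions about finite sets of lines:

1. For which commission rates is sublinear regret possible?
2. When it is possible, how small can regret be, and do inertial policies get there?
3. When it is impossible, what is the smallest loss?

### 1.2. Summary of Results and Main Contributions

Let $\gamma$ be the amount by which a bet's winning probability must exceed $1/2$ to cover the commission. Let $\gamma^*$ be the smallest number such that *every mixture* of the two hypotheses has a line at which neither side wins with probability above $1/2+\gamma^*$. Let $\gamma^I$ be half the largest probability that a *single hypothesis* gives to a gap between consecutive lines lying between the medians.

When both medians are available lines, $0<\gamma^*\le\gamma^I$, and worst-case regret behaves as follows.

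| Commission | Best policy | Every randomized inertial policy |
|---|---|---|
| $\gamma<\gamma^*$ | linear (Theorem 1) | linear |
| $\gamma^*\le\gamma<\gamma^I$ | bounded (Theorem 3) | linear (Theorem 2) |
| $\gamma\ge\gamma^I$ | bounded (Theorem 3) | $\Omega(\sqrt T)$ (Theorem 2) |

The threshold $\gamma^*$ also applies to medians off the grid, under Assumption 2 below. Each of the first two rows occurs at the customary terms of risking 11 to win 10 (Example 1).

The transition is abrupt. Our *ledger policy* has one regret bound for all $\gamma\ge\gamma^*$, including the critical value. That value is the hard case: the informed bettor can then middle indefinitely at no average cost, displacing the crowd whose commissions are the market maker's income.

Below the threshold, the lower bound has an explicit slope. For symmetric grids and a known horizon, a matching policy shows that this slope is exact (Theorem 4). Theorems 5 and 6 locate the threshold for finitely many hypotheses and for the random blocking model of BFKS, leaving the critical value itself open in those two settings.

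### 1.3. Literature Review

**Learning by market makers.** We use the model of BFKS and change only the set of lines. Their negative results concern Bayesian and inertial policies, whereas Theorem 1 covers all policies. Bhatt et al. (2025) and Tal and Sabag (2025) find the optimal loss of a bookmaker who adjusts odds continuously against adversarial gamblers. Cesa-Bianchi et al. (2024) study regret in setting bid and ask prices. Cotton (2026) shows how fees remove profitable trades against non-convex cost functions. To our knowledge, the finite-line conjecture has not been addressed.

**Repeated games with incomplete information.** The strategy behind Theorem 1 is nonrevealing in the sense of Aumann and Maschler (1995), and $\gamma^*$ comes from the associated nonrevealing game. Domansky (2007) shows that an insider's value is bounded in a bidding game with discrete prices. Sandomirskiy (2018) gives a general condition for bounded values, related to the fast approachability of Mannor and Perchet (2013). These are the closest precedents for Theorem 3.

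Those results bound the insider's payoff in zero-sum games with observed actions. Here he can hide in a crowd for free, and bounded profit does not imply bounded regret. The break-even arithmetic of middling is folklore. The weakness of randomization that the opponent sees before acting is familiar from forecasting (Foster and Hart 2018).

**Dynamic incentives and online learning.** The ledger is a promised-utility construction (Spear and Srivastava 1987). Theorem 4 uses statistical review in the spirit of Radner (1985). Section 6 combines the geometry of Blackwell (1956) with the multiplicative update of Cesa-Bianchi et al. (2007).

## 2. Problem Formulation

### 2.1. Universal Notations

The symbols $C$ and $\delta$ denote positive constants that may change between occurrences. In Section 4 and Appendix B they depend only on the lines and the outcome distributions. Elsewhere they may also depend on the commission and the blocking probability. They never depend on $T$.

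### 2.2. Spread Betting Market

The outcome is $X=m+\epsilon$. Under hypothesis $H_i$, $i\in\{0,1\}$, its median is $m=m_i$ and its distribution function is $F_i$, where $m_0<m_1$. The available lines form a finite set $S=\{s^1<\dots<s^n\}$. Define
$$\rho_i(s)=\tfrac12-F_i(s),\qquad P_i(d\mid s)=\tfrac12+d\rho_i(s)\quad(d=\pm1).$$

In period $t$, the market maker quotes $s_t\in S$. The informed bettor knows his type $i$, sees $s_t$, and chooses $a_t\in\{-1,0,+1\}$. If $a_t\ne0$, the bet is $d_t=a_t$. If he waits ($a_t=0$), a myopic bettor places $d_t=d$ with probability $P_i(d\mid s_t)$, using a fresh independent signal. The market maker observes only $d_t$. She commits to a policy $\pi$, which may be randomized and may depend on all past lines and bets.

Bet $d$ wins with probability $P_i(d\mid s)$. It pays $1-c$ if it wins and $-1$ otherwise, where $c\in(0,1)$. Its expected profit is therefore
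$$(2-c)\big(d\rho_i(s)-\gamma\big),\qquad \gamma:=\frac{c}{4-2c}\in(0,\tfrac12).$$
We measure money in units of $2-c$ and call $\gamma$ the commission. The informed bettor's expected profit and number of bets are
$$V(T)=\mathbb E\sum_{t\le T}\mathbb I\{a_t\neq0\}\big(a_t\rho_i(s_t)-\gamma\big),\qquad N(T)=\mathbb E\sum_{t\le T}\mathbb I\{a_t\ne0\}.$$

We consider two kinds of best response. A *horizon-aware* bettor maximizes $V(T)$. A *horizon-free* bettor, as in BFKS, maximizes $\liminf V(T)$ if its supremum is finite, and $\liminf V(T)/T$ otherwise.

### 2.3. Market Maker's Decision Problem

Let $e_i=\min_{s\in S}|\rho_i(s)|$ and $e=\max_i e_i$. A line attaining $e_i$ is *optimal* under $H_i$. If $\gamma>e$, a clairvoyant who quotes an optimal line keeps the informed bettor out and earns $\gamma-2e_i^2$ per period. Regret against this benchmark is
$$\mathbb E\sum_{t\le T}\big(d_t\rho_i(s_t)-2e_i^2\big)
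=V(T)+(\gamma-2e_i^2)N(T)+2\,\mathbb E\sum_{t\le T}\mathbb I\{a_t=0\}\big(\rho_i(s_t)^2-e_i^2\big).\tag{2.1}$$
When $m_0,m_1\in S$, this is the regret of BFKS in our units.

Let $W(T)$ be the expected number of periods up to $T$ in which he waits at a nonoptimal line. For $\gamma>e$, the two sides of (2.1) give
$$V(T)\ \le\ \text{regret}\ \le\ N(T)+W(T).\tag{2.2}$$

Write $\Delta^\pi(T)$ for the supremum of regret over both types and their horizon-aware best responses, and $\bar\Delta^\pi(T)$ for its horizon-free counterpart. As in BFKS, the latter is used only when best responses exist.

### 2.4. Assumptions and Discussions

**Assumption 1.** The noise has a symmetric, continuously differentiable density. The resulting outcome densities are positive on an open interval containing $S$ and the medians.

This is the distributional assumption of BFKS. It implies that $-\frac12<\rho_0(s)<\rho_1(s)<\frac12$ and that each $\rho_i$ is strictly decreasing on $S$. Put $P_{\min}=\min_{i,d,s}P_i(d\mid s)>0$.

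For $p\in[0,1]$, let $\mu_p=(1-p)\rho_0+p\rho_1$. The *critical commission* is
$$\gamma^*=\max_{p\in[0,1]}\ \min_{s\in S}|\mu_p(s)|,\tag{2.3}$$
which corresponds to $c^*=4\gamma^*/(1+2\gamma^*)$.

**Assumption 2.** $e<\gamma$ and $e<\gamma^*$.

The first inequality says that the clairvoyant can deter the informed bettor. The second says that uncertainty makes deterrence strictly harder. Both hold if $m_0,m_1\in S$: then $e=0$, and $\gamma^*>0$ because each $\mu_p(s)$ vanishes for at most one $p$.

Assumptions 1 and 2 are in force in Sections 3–5. Fix a maximizer $p^*$ in (2.3), and let $r=\max_{i,s}|\rho_i(s)|$. Assumption 2 gives $0<p^*<1$, and hence $\gamma^*<r$.

## 3. Failure of All Policies below the Threshold (and of Inertial Policies above It)

### 3.1. Performance of Arbitrary Policies

For $\gamma<\gamma^*$, define
$$\lambda=(\gamma^*-\gamma)\,\frac{r-2e^2}{r-\gamma}>0.$$

**Theorem 1.** *Let $\gamma<\gamma^*$.*

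*(T1:1) (horizon-aware bettor) For every $T$ and every policy, even one that depends on $T$, we have $\Delta^\pi(T)\ge\lambda T$.*

*(T1:2) (horizon-free bettor) For every policy that admits horizon-free best responses, $\bar\Delta^\pi(T)=\Omega(T)$.*

### 3.2. On the Informed Bettor's Middling Strategy (Theorem 1)

Let both types always bet $d_t=\operatorname{sign}\mu_{p^*}(s_t)$. The public history then has the same law under both hypotheses. Writing $V_i^{\rm m}$ for the resulting profits,
$$(1-p^*)V_0^{\rm m}(T)+p^*V_1^{\rm m}(T)=\mathbb E\sum_{t\le T}\big(|\mu_{p^*}(s_t)|-\gamma\big)\ge(\gamma^*-\gamma)T.\tag{3.1}$$
Randomization does not help the market maker, because he picks his side after seeing the realized line.

**Proof of (T1:1).** By (3.1), for one of the types every horizon-aware best response has $V(T)\ge(\gamma^*-\gamma)T$. No bet earns more than $r-\gamma$, so $N(T)\ge V(T)/(r-\gamma)$. By (2.1), regret is at least
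$$V(T)\Big(1+\frac{\gamma-2e^2}{r-\gamma}\Big)\ge\lambda T.\qquad\blacksquare$$

Statement (T1:2) is proved in Appendix A. Unlike (T1:1), its proof uses the convention that ties among best responses are resolved against the market maker.

### 3.3. Performance of Randomized Inertial Policies

Let $Z_t=\sum_{\tau<t}d_\tau$. A *cell* is a pair of consecutive lines $s<s'$ in $[m_0,m_1]$.

**Definition 1.** A *randomized inertial policy* draws $s_t$, given the past, from a distribution $\nu_{Z_t}$ on $S$. We require that for some $z_0>0$, every cell $(s,s')$ and every $z\ge z_0$,
$$\nu_z\big([s',\infty)\big)\ge\tfrac12\quad\text{and}\quad\nu_{-z}\big((-\infty,s]\big)\ge\tfrac12.$$

The line of BFKS tends to $m_1$ as $Z_t\to\infty$ and to $m_0$ as $Z_t\to-\infty$. Definition 1 therefore covers both nearest-line rounding and unbiased random rounding of that line, under any tuning.

Let $\gamma^I$ be the maximum of $\frac12(F_i(s')-F_i(s))$ over hypotheses and cells, with $\gamma^I=0$ if there is no cell. If both medians lie in $S$, then $\mu_{p^*}$ drops from at least $\gamma^*$ to at most $-\gamma^*$ across some cell, so $\gamma^I\ge\gamma^*$.

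**Theorem 2.** *For every randomized inertial policy, and for both kinds of best response:*

*(T2:1) If $\gamma<\gamma^I$, worst-case regret is $\Omega(T)$.*

*(T2:2) If $m_0,m_1\in S$, worst-case regret is $\Omega(\sqrt T)$ at every commission.*

The proof is in Appendix A.

**Example 1.** Let $m_0=0$, $m_1=2$ and $S=\{0,1,2\}$. Put $A=\mathbb P(0<\epsilon<1)$ and $B=\mathbb P(1<\epsilon<2)$, with $A\ge B$. For $p\le\frac12$, the inner minimum in (2.3) is $\min\{p(A+B),(1-2p)A\}$. By symmetry,
$$\gamma^*=\frac{A(A+B)}{3A+B},\qquad\gamma^I=\frac A2.$$
Risking 11 to win 10 means $c=1/11$, so $\gamma=1/42$.

- If $(A,B)=(0.05,0.03)$, then $\gamma^*=1/45$ and $\gamma^I=1/40$. Every randomized inertial policy has linear regret, while Theorem 3 gives bounded regret. This refutes the conjecture. The inequalities are strict, so the conclusion survives moving the medians slightly outward, off the grid.
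- If $(A,B)=(0.06,0.04)$, then $\gamma^*=3/110$ and $\lambda=1/220$. Against a horizon-aware bettor, every policy loses more than 19% of the clairvoyant's profit under some hypothesis.

## 4. Defeating the Informed Bettor with a Ledger Policy

The policy treats the first bet as a report of the informed bettor's type. It then keeps a balance $x>0$, the profit still owed to the reported type. Bets that agree with the report reduce the balance. Contrary bets raise it, by slightly less than they would cost that type.

### 4.1. Preliminaries

**The ladder.** Choose $0=p_0<\dots<p_K=1$ and lines $s(1),\dots,s(K)$, called *rungs*, such that $s(j)$ minimizes $|\mu_p(s)|$ for all $p\in[p_{j-1},p_j]$. This is possible by piecewise linearity. The first rung is optimal under $H_0$ and the last under $H_1$. Also $K\ge2$, since otherwise convexity would give $\gamma^*=e$.

Put $o_j=p_j/(1-p_j)$ and $\kappa=(\frac12+\gamma^*)/(\frac12-\gamma^*)>1$. At each rung, define
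$$h_1=\rho_1-\gamma^*,\qquad h_0=-\rho_0-\gamma^*,\qquad b_i=h_i+2\gamma^*,\qquad \omega_i=\frac{P_i(+1)}{P_i(-1)}.$$
At commission $\gamma^*$, type 1 earns $h_1$ from a positive bet and loses $b_1$ on a negative one. Type 0 earns $h_0$ from a negative bet and loses $b_0$ on a positive one.

Fix $\eta,\beta\in(0,\frac12)$ such that, at every rung,
$$\kappa h_1\le(1-\beta)b_1,\qquad(1+\eta)^2\kappa h_0\le b_0,\qquad(1+\eta)^3\omega_0\le\min\{\kappa,\omega_1\}.\tag{4.1}$$

**The exchange rate.** For a large constant $L\ge4\kappa$, put $L_j=(K-j)L$ for $1\le j\le K$, and $L_0=\infty$. Define a continuous nonincreasing function $\sigma$ on $(0,\infty)$ by:

- $\sigma=o_j$ on $[L_j-\kappa,L_j+\kappa]$ for $1\le j<K$, with $\log\sigma$ linear between these intervals;
- $\sigma(x)=o_1\exp(-(x-L_1-\kappa)/L)$ for $x\ge L_1+\kappa$;
- $\sigma(x)=o_{K-1}(L-\kappa)/x$ for $x\le L-\kappa$.

Let $\Psi(x)=\int_x^\infty\sigma$. This function will control what type 0 can earn while type 1 is owed $x$.

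**The type-1 ledger.** In period $t\ge2$, if the balance $x=x_t$ lies in $(L_j,L_{j-1}]$, quote $s(j)$. With $\beta_t=\beta/t^2$, compute
$$y^-=\min\Big\{(1-\beta_t)b_1,\ \max\Big\{\kappa h_1,\frac{(1+\eta)h_0}{\sigma(x)}\Big\}\Big\},\qquad y^+=\max\Big\{h_1,\frac{y^-}{\omega_1}\Big\}.\tag{4.2}$$
Set $x_{t+1}=x-y^+$ after a positive bet and $x_{t+1}=x+y^-$ after a negative bet.

The *type-0 ledger* is the same construction after exchanging the type labels and reversing the signs of bets and of the $\rho_i$. No symmetry of $S$ is needed.

**The policy $\pi_L$.** Quote any fixed line in period 1. Open the type-1 ledger if $d_1=+1$ and the type-0 ledger otherwise, with a large initial balance $x_2=x^\circ$.

Appendix B.1 shows that (4.1) is feasible, specifies $L$ and $x^\circ$, and verifies that the balance stays positive.

### 4.2. Performance of the Ledger Policy

**Theorem 3.** *The deterministic policy $\pi_L$ depends on neither $\gamma$ nor $T$. There is a constant $C$, depending only on $S,F_0,F_1$, such that:*

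*(T3:1) (bounded regret) For all $\gamma\ge\gamma^*$, all $T$, and every best response of either kind, $N(T)+W(T)\le C$. In particular, regret is at most $C$.*

*(T3:2) (profit cap) For all $\gamma\le\gamma^*$, all $T$, and every strategy of either type, $V(T)\le C+(\gamma^*-\gamma)T$.*

Thus, for $\gamma\ge\gamma^*$, a horizon-free bettor almost surely stops betting, and the line is optimal from some period on.

### 4.3. On the Informed Bettor's Profit and the Market Maker's Regret (Theorem 3)

Fix a type. Let $Y_1$ be $x^\circ$ plus his expected profit, at commission $\gamma^*$, from the first bet that opens his own ledger. For $t\ge2$, let
$$Y_t=\begin{cases}x_t&\text{if his own ledger is open,}\\ \Psi(x_t)+\sum_{\tau\ge t}\beta_\tau&\text{otherwise,}\end{cases}$$
where $\Psi$ belongs to the open ledger.

The *slack* of an action is $Y_t$ minus the conditional expectation of $Y_{t+1}$, minus the action's expected profit at commission $\gamma^*$. Let $Q(T)$ be the expected total slack through period $T$. Let $V^*$ denote profit computed at commission $\gamma^*$. Telescoping gives
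$$V^*(T)=Y_1-\mathbb EY_{T+1}-Q(T),\qquad V(T)=V^*(T)-(\gamma-\gamma^*)N(T).\tag{4.3}$$

The following lemmas are proved in Appendix B.2.

**Lemma 1** (one-stage analysis). *Every action has nonnegative slack.*

**Lemma 2** (counting). *For every strategy, $W(T)\le C(1+N(T))$ and $N(T)\le C(1+T^2Q(T))$.*

**Lemma 3** (reference strategy). *Each type has a strategy $\xi^\circ$, independent of $\gamma$ and $T$, with $Q\equiv0$ and $\mathbb EY_{T+1}\le Ce^{-\delta T}$.*

The deductions $\beta_t$ are what handle the critical commission. They are summable, so they hand the other type only a bounded gain. They also decay more slowly than the error in Lemma 3, so a best response can afford only a bounded expected number of bluffs.

**Proof of Theorem 3.** Lemma 1 and $Y_{T+1}\ge0$ give $V^*(T)\le Y_1-Q(T)\le Y_1$. With (4.3), this proves (T3:2).

Now let $\gamma\ge\gamma^*$. By Lemma 2 and (2.2), it suffices to bound $N$. Mark quantities under $\xi^\circ$ by a circle. Lemmas 2 and 3 give $N^\circ(\infty)\le C$ and $V^{*\circ}(T)\ge Y_1-Ce^{-\delta T}$.

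A horizon-aware best response does at least as well as $\xi^\circ$, so
$$V^*(T)-V^{*\circ}(T)\ge(\gamma-\gamma^*)\big(N(T)-N^\circ(T)\big).$$
Either $N(T)\le N^\circ(T)$, or the left side is nonnegative. In the second case $Q(T)\le Ce^{-\delta T}$, and Lemma 2 bounds $N(T)$.

A horizon-free bettor maximizes $\liminf V(T)$, because $V(T)\le Y_1$. His best response therefore satisfies
$$\liminf V(T)\ge Y_1-(\gamma-\gamma^*)N^\circ(\infty).$$
Either $N(\infty)\le N^\circ(\infty)$, or (4.3) gives $\liminf V^*(T)\ge Y_1$. In the second case $Q\equiv0$, and Lemma 2 again bounds $N$. $\blacksquare$

## 5. Paying the Informed Bettor below the Threshold

Below $\gamma^*$, some type can always secure $\gamma^*-\gamma$ per period. If he collects this by middling, he also displaces the crowd. The market maker does better by paying him through as few bets as possible.

The *gift policy* again reads the first bet as a report. In a fraction $(\gamma^*-\gamma)/(r-\gamma)$ of periods, it quotes the line most favorable to the reported type. In the other periods it quotes that type's optimal line and tests whether the bets look like the crowd's. If the test fails, it switches to $\pi_L$. Appendix C gives the details and proves the following result.

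**Theorem 4.** *Let $\gamma<\gamma^*$, and let $S$ be symmetric about $(m_0+m_1)/2$.*

*(T4:1) For every $T\ge2$, some deterministic policy depending on $T$ has $\Delta^\pi(T)\le\lambda T+C\log T$.*

*(T4:2) Some deterministic policy independent of $T$ has $\Delta^\pi(T)\le\lambda T+C\sqrt T\log T$ for all $T\ge2$.*

With Theorem 1, this gives $\inf_\pi\Delta^\pi(T)=\lambda T+O(\log T)$. Note that $\lambda$ is strictly decreasing in $r$. If a symmetric grid already brackets both medians, adding a symmetric pair of more extreme lines leaves $\gamma^*$ and $e$ unchanged, and so strictly *reduces* the optimal regret rate.

## 6. Generalized Analysis of the Threshold

In this section we assume only Assumption 1 and $\gamma>e$. "Bounded regret" refers to both kinds of best response, with a bound that may depend on $\gamma$. The proofs are in Appendix D.

### 6.1. More than Two Hypotheses

Allow $k\ge2$ distinct medians. Define $\gamma^*$ by (2.3), with $\mu_p=\sum_ip_i\rho_i$ and $p$ ranging over the probability simplex.

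**Theorem 5.** *The number $\gamma^*$ is the largest of the critical commissions of the pairs of hypotheses. If $\gamma<\gamma^*$, every policy has $\Delta^\pi(T)\ge(\gamma^*-\gamma)T$. If $\gamma>\gamma^*$, some deterministic policy has bounded regret.*

### 6.2. Random Blocking by Myopic Bettors

Return to two hypotheses. As in Section 5.1 of BFKS, suppose each attempted bet is independently replaced by a myopic bet with probability $q\in[0,1)$.

Call a pair of mixed actions, one per type, *nonrevealing at $s$* if both give the same probability to $d_t=+1$. Let $u_\gamma(p,s)$ be the largest expected one-period profit over such pairs, with the types weighted by $1-p$ and $p$. Set it to $-\infty$ if there is no such pair. Define
$$U(\gamma)=\max_p\min_su_\gamma(p,s),\qquad\gamma^*(q)=\inf\{\gamma>e:U(\gamma)\le0\}.$$

**Theorem 6.** *If $\gamma<\gamma^*(q)$, then $U(\gamma)>0$ and every policy has $\Delta^\pi(T)\ge U(\gamma)T$. If $\gamma>\gamma^*(q)$, some deterministic policy has bounded regret.*

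**Example 2.** Let $S=\{m_0,m_1\}$, $w=\rho_1(m_0)<\frac12$, and $q<1/(1+2w)$. At line $m_0$, let type 0 always bet positively. Let type 1 bet negatively with probability $qw/(1-q)$ and positively otherwise.

Both types then produce a positive bet with probability $1-q/2$, and their profits sum to $(1-q)(w-2\gamma)-2qw^2$. The line $m_1$ is symmetric, so
$$\gamma^*(q)\ge\frac w2-\frac{qw^2}{1-q}>0.$$
Linear regret at small commissions thus persists even when half of all attempted bets are blocked.

## 7. Concluding Remarks

On a finite set of lines, it is not enough for each hypothesis to have a line that is fair up to the commission. Every mixture of hypotheses needs one. In the two-hypothesis model under Assumptions 1 and 2, regret can be kept bounded when this condition holds, and is linear when it fails. The model thus suggests a reason to adjust odds as well as lines when a single margin carries substantial probability.

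We have not settled the critical commission itself in the two extensions. The exact linear rate also remains open for asymmetric grids and for a horizon-free bettor. Finally, we have not treated $\gamma\le e$, where even the clairvoyant cannot strictly deter informed betting.

---

## Appendix A: On the Lower Bounds (Theorems 1 and 2)

For type $i$, let $J_i=\sup\liminf V(T)$ and $A_i=\sup\liminf V(T)/T$, with suprema over his strategies. Both are nonnegative, since he can abstain.

**Proof of (T1:2).** If some $A_i>0$, that type's best response earns linear profit, and (2.2) applies.

Suppose $A_0=A_1=0$. Middling for $T$ periods and then abstaining has limiting profit $V_i^{\rm m}(T)$, so $V_i^{\rm m}(T)\le J_i$ for all $T$. If $J_i$ were finite, (3.1) would give $A_{1-i}>0$. Hence $J_0=J_1=\infty$.

Every strategy with average profit zero is then a best response. This includes middling for exactly $T$ periods. By (3.1) and (2.2), $\bar\Delta^\pi(T)\ge(\gamma^*-\gamma)T$. $\blacksquare$

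**Proof of (T2:1).** Take a type $i$ and a cell $(s,s')$ attaining $\gamma^I$. Let him bet $+1$ when $s_t\le s$ and $-1$ otherwise. With $\bar\rho=\frac12(\rho_i(s)+\rho_i(s'))$, monotonicity gives $d_t\rho_i(s_t)\ge\gamma^I+d_t\bar\rho$. Therefore
$$V(T)\ge(\gamma^I-\gamma)T+\bar\rho\,\mathbb EZ_{T+1}.$$

By Definition 1, $Z_t\,\mathbb E[d_t\mid Z_t]\le0$ when $|Z_t|\ge z_0$. It follows that $\mathbb EZ_{T+1}^2\le(1+2z_0)T$, so $\liminf V(T)/T\ge\gamma^I-\gamma>0$. Best responses of both kinds thus earn linear profit, and (2.2) applies. $\blacksquare$

**Proof of (T2:2).** Work under $H_1$, with any strategy. Let $M_T$ count the periods $t\le T$ in which $a_t\ne0$ or $s_t\ne m_1$. Replace the bets in those periods by independent fair signs. The resulting partial sums $Z'_t$ form a simple random walk, and $|Z_t-Z'_t|\le2M_T$ for $t\le T$.

By the central limit theorem, there is $\delta_0>0$ such that $\mathbb P(Z'_t\le-3\sqrt T)\ge2\delta_0$ for all large $T$ and all $t\in[T/2,T]$. Suppose $\mathbb EM_T\le\delta_0\sqrt T$. Markov's inequality then gives $\mathbb P(Z_t\le-\sqrt T)\ge\delta_0$ for these $t$. Once $\sqrt T\ge z_0$, the line is below $m_1$ with conditional probability at least $\frac12$ on this event. So $\mathbb EM_T\ge\delta_0T/4$, a contradiction for large $T$.

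Hence $\mathbb EM_T>\delta_0\sqrt T$. By (2.1), regret is at least $V(T)+\delta\sqrt T$.

It remains to find a best response with $V(T)\ge-1$ for large $T$. Any horizon-aware best response qualifies. So does any horizon-free best response if $J_1<\infty$ or $A_1>0$. In the remaining case, abstaining is a best response. $\blacksquare$

## Appendix B: On the Ledger Policy (Theorem 3)

We treat the type-1 ledger. The other ledger is handled identically.

### B.1. Preliminaries

**Lemma B.1.** *At rung $j$:*

1. *$b_0,b_1\in(0,1)$, $\omega_0<\min\{\kappa,\omega_1\}$ and $\omega_1>1/\kappa$. If $h_1>0$, then $\omega_1>\kappa$.*
2. *$o\,h_1\le b_0$ and $h_0\le o\,b_1$ for every finite $o\in[o_{j-1},o_j]$.*
3. *$\kappa h_i<b_i$ for $i=0,1$.*
4. *$\max\{h_0,h_1\}>0$. On the first rung $h_0<0<h_1$, and on the last $h_1<0<h_0$.*

*Proof.* At some interior $p$ we have $|\mu_p|\le\gamma^*$ and $\rho_0<\mu_p<\rho_1$. Thus $\rho_0<\gamma^*$ and $\rho_1>-\gamma^*$, which gives part 1. Part 2 restates $|\mu_p|\le\gamma^*$ with $o=p/(1-p)$. Part 3 holds because $\kappa(\rho-\gamma^*)<\rho+\gamma^*$ is equivalent to $\rho<\frac12$.

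If $h_0,h_1\le0$, then $|\mu_{p^*}|<\gamma^*$ at this line, contradicting the choice of $p^*$. The rest of part 4 follows from $e<\gamma^*$. $\blacksquare$

Parts 1 and 3 show that (4.1) holds for small $\eta$ and $\beta$.

**Lemma B.2.** *For $L$ large enough, the following hold at every balance $x>0$, with $j$ its rung:*
$$\kappa h_1\le y^-<1,\qquad y^+\le\frac{y^-}{\min\{\kappa,\omega_1\}}\le\kappa y^-,\qquad y^\pm\ge\delta\min\{x,1\},\qquad y^+<x.$$
*Moreover, every $z\in[x-y^+,x+y^-]$ satisfies*
$$\sigma(z)\in[o_{j-1},o_j]\quad\text{and}\quad(1+\eta)^{-1}\le\sigma(z)/\sigma(x)\le1+\eta.$$

*Proof.* Lemma B.1(4) gives $y^->0$. The first two chains follow from (4.1), (4.2) and Lemma B.1(1). In particular, both steps are at most $\kappa$.

Since $1/\sigma(x)\ge\delta\min\{x,1\}$, Lemma B.1(4) also gives the lower bound on $y^-$. The bound on $y^+$ follows from $y^+\ge y^-/\omega_1$.

Suppose $x\le L$. We are on the last rung, so $y^-\le(1+\eta)h_0/\sigma(x)$. Also $\sigma(x)\ge o_{K-1}(L-\kappa)/x$. Hence $y^\pm=O(x/L)$ as $L\to\infty$, uniformly in $x$ and $t$. On $(0,L+\kappa]$ we have $|(\log\sigma)'(z)|\le1/z$, so $\log\sigma$ varies by $O(1/L)$ over the step.

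Suppose $x>L$. The step stays in $[L-\kappa,\infty)$, where $|(\log\sigma)'|=O(1/L)$, so the same conclusion holds.

Taking $L$ large gives $y^+<x$ and the ratio bound. Finally, $\sigma(z)\in[o_{j-1},o_j]$ because $\sigma$ is monotone and is constant within distance $\kappa$ of each switching point. $\blacksquare$

Fix such an $L$ for each ledger. Then choose $x^\circ$ so large that
$$\Psi(x^\circ)\le1\ \text{ for both ledgers},\qquad P_{\min}(x^\circ-2)\ge2.\tag{B.1}$$

### B.2. Proofs of Lemmas 1–3

**Proof of Lemma 1.**

*Step 1: period 1.* One-period profits lie in $(-1,1)$, so $Y_1\ge x^\circ-1$. In the other type's ledger, $Y_2\le2$, because $\sum_\tau\beta_\tau\le1$.

The truthful bet has zero slack. The opposite bet has slack at least $x^\circ-4\ge1$. Waiting opens the other ledger with probability at least $P_{\min}$, so its slack is at least $-1+P_{\min}(x^\circ-2)\ge1$.

*Step 2: type 1 in the type-1 ledger.* The slacks of a positive bet, a negative bet and waiting are, respectively,
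$$y^+-h_1\ge0,\qquad b_1-y^-\ge\beta_tb_1,\qquad P_1(-1)\,(\omega_1y^+-y^-)\ge0.\tag{B.2}$$
By (4.2), the first or the third is zero. On the first rung, $y^-=\kappa h_1$ and $y^+=h_1$. There a positive bet has zero slack, and waiting has the constant slack $P_1(-1)h_1(\omega_1-\kappa)>0$.

*Step 3: type 0 in the type-1 ledger.* Let $\sigma^+$ and $\sigma^-$ be the averages of $\sigma$ over $[x-y^+,x]$ and $[x,x+y^-]$. A positive bet raises $\Psi$ by $\sigma^+y^+$, and a negative bet lowers it by $\sigma^-y^-$.

For a positive bet, it suffices to show $\sigma^+y^+\le b_0$. If $y^+=h_1$, this follows from Lemmas B.1(2) and B.2. Otherwise $y^->\kappa h_1$, because equality would give $h_1>0$, $\omega_1>\kappa$ and $y^+=h_1$. By (4.2), we then have $y^-\le(1+\eta)h_0/\sigma(x)$. Therefore
$$\sigma^+y^+\le(1+\eta)\sigma(x)\,\kappa y^-\le(1+\eta)^2\kappa h_0\le b_0.$$

For a negative bet, we need $\sigma^-y^-\ge h_0-\beta_t$. This is trivial if $h_0\le0$, so let $h_0>0$. If $y^-=(1-\beta_t)b_1$, Lemma B.1(2) gives $\sigma^-y^-\ge(1-\beta_t)h_0\ge h_0-\beta_t$. Otherwise $y^-\ge(1+\eta)h_0/\sigma(x)$, so $\sigma^-y^-\ge h_0$.

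If he waits, Lemma B.2 and (4.1) show that the expected change in $\Psi$ is
$$P_0(-1)\big(\omega_0\sigma^+y^+-\sigma^-y^-\big)\le-\frac{\eta}{1+\eta}\,P_0(-1)\,\sigma^-y^-<0.\tag{B.3}$$
Thus every slack is nonnegative. $\blacksquare$

**Proof of Lemma 2.**

*Step 1: the bound on $W$.* Period 1 contributes at most one.

Consider type 0 in the type-1 ledger. Each of his bets raises $\Psi$ by at most 1, and waiting lowers it in expectation. Off the first rung we have $x\le L_1$, where $\sigma(x)\min\{x,1\}$ is bounded away from zero. There the expected decrease in (B.3) is at least $\delta$. Since $\Psi\ge0$, his expected number of waits off the first rung is at most $(\Psi(x^\circ)+N(T))/\delta$.

For type 1, use $\phi(x)=x+1-e^{-x}$, which is nonnegative and concave, with slope in $[1,2]$. Each of his bets raises $\phi$ by at most 2. Waiting does not raise it in expectation, by (B.2) and concavity.

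On the first rung, waiting lowers $\phi$ in expectation by at least $\delta$, because the balance has constant negative drift. On $(L,L_1]$ the same holds, because both the steps and $-\phi''$ over the steps are bounded away from zero. His expected number of waits off the last rung is therefore at most $(\phi(x^\circ)+2N(T))/\delta$.

*Step 2: the bound on $N$.* Take type 1. The other ledger opens only after a first action with slack at least 1. This has probability at most $Q(T)$, so it contributes at most $TQ(T)$ bets in expectation.

In his own ledger, call a positive bet *productive* if $h_1>0$. Every other bet has slack at least $\delta/T^2$. For negative bets, this is (B.2). For positive bets with $h_1\le0$, the slack $y^+-h_1$ is at least $-h_1>0$ on the last rung, and at least $y^+\ge\delta$ elsewhere. So the expected number of unproductive bets is at most $CT^2Q(T)$.

Each productive bet lowers the balance by at least the smallest positive value of $h_1$. Each other bet raises it by at most 1, and waiting does not raise it in expectation. The balance starts at $x^\circ$ and stays positive. Hence the expected number of productive bets is at most $C(x^\circ+T^2Q(T))$. $\blacksquare$

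**Proof of Lemma 3.** Let type 1 open his own ledger. After that, let him bet positively when $y^+=h_1$ and wait otherwise. By (B.2), every slack is zero.

He always bets positively on the first rung, so $x_t\le\bar x:=\max\{x^\circ,L_1+1\}$. Lemma B.2 then gives $y^\pm\ge\delta x_t$.

Put $R=x_{t+1}/x_t$. If he bets, $R\le1-\delta$. If he waits, then conditionally on the past $\mathbb ER=1$ and $|R-1|\ge\delta$, so
$$\mathbb E\sqrt R=1-\tfrac12\,\mathbb E(\sqrt R-1)^2$$
is bounded away from 1. Hence $\mathbb E\sqrt{x_t}$ decays geometrically, and so does $\mathbb Ex_t\le\sqrt{\bar x}\,\mathbb E\sqrt{x_t}$. $\blacksquare$

## Appendix C: On the Gift Policy (Theorem 4)

By symmetry, $e_0=e_1=e$ and $r=\rho_1(s^1)=-\rho_0(s^n)$. Also $|\rho_0(s^1)|<r$, because $\rho_0(s^n)<\rho_0(s^1)<\rho_1(s^1)$.

Put $f=(\gamma^*-\gamma)/(r-\gamma)\in(0,1)$, $H=C_1\log T$ and $M=\lceil C_2\log T\rceil$. The constants $C_1$ and $C_2$ are chosen below. We may assume $T$ is large, since regret never exceeds $T$.

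**The policy.** Quote any fixed line in period 1. We describe the policy after $d_1=+1$; after $d_1=-1$, use its mirror image.

Call $t\ge2$ a *gift period* if $t>T-M$ or $\lfloor ft\rfloor>\lfloor f(t-1)\rfloor$. Call the other periods $t\ge2$ *ordinary*. Quote $s^1$ in gift periods. In ordinary periods, quote a fixed line that is optimal under $H_1$, and give bet $d$ the score
$$\ell(d)=\big(\tfrac12+\gamma\big)\Big(\frac{P_0(d)}{P_1(d)}-1\Big)-\theta.$$

At that line, $P_1(d)<\frac12+\gamma$ and $\sum_dP_0(d)^2/P_1(d)>1$. So we can fix $\theta>0$ small enough that
$$\ell(d)\ge d\rho_0-\gamma\quad(d=\pm1),\qquad\sum_dP_0(d)\ell(d)\ge0.\tag{C.1}$$
If the cumulative score first exceeds $H$ in period $\tau$, raise an *alarm* and run $\pi_L$ afresh for the remaining periods.

**Proof of (T4:1).** Let $G\le fT+M$ be the number of scheduled gift periods, and put $\Gamma=(r-\gamma)G\le T$. Profits in Steps 1–3 exclude period 1.

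*Step 1: an alarm is costly.* An alarm occurs at some $\tau\le T-M$. The number $G_\tau$ of gifts scheduled after $\tau$ is at least $f(T-\tau)+(1-f)M-1$. By (T3:2), either type's expected profit after the alarm is at most
$$C+(r-\gamma)f(T-\tau)\le(r-\gamma)G_\tau-D,\qquad D:=(r-\gamma)\big((1-f)M-1\big)-C.$$
For large $T$, we have $D\ge1$.

*Step 2: a truthful report.* Suppose type 1 bets positively in every gift period before an alarm, and otherwise waits. The scores are then independent and identically distributed with mean $-\theta$. Choose $\vartheta>0$ with $\mathbb E e^{\vartheta\ell}\le1$. The maximal inequality for nonnegative supermartingales bounds the alarm probability by $e^{-\vartheta H}$, which is $T^{-2}$ for $C_1=2/\vartheta$. He therefore earns at least $\Gamma-1/T$.

For any strategy, let $N_{\rm o}$ be his expected number of bets in ordinary periods up to the alarm. By Step 1, he earns at most
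$$\Gamma-(\gamma-e)N_{\rm o}-D\,\mathbb P(\text{alarm}).$$
Optimal play thus has $N_{\rm o}\le C$ and $\mathbb P(\text{alarm})\le1/T$.

A gift period contributes at most $r-2e^2$ to regret. Waiting in an ordinary period contributes nothing. Total regret is at most
$$1+(r-2e^2)G+N_{\rm o}+T\,\mathbb P(\text{alarm})\le\lambda T+C\log T.$$

*Step 3: a false report.* By (C.1), type 0's expected profit in ordinary periods up to the alarm is at most the expected cumulative score. That is at most $H+\max_d|\ell(d)|$.

A gift period pays him at most $r':=\max\{|\rho_0(s^1)|-\gamma,0\}<r-\gamma$. Without an alarm, the gifts therefore pay at most $\Gamma-(r-\gamma-r')M$. With an alarm, the gifts and the continuation pay at most $\Gamma-D$. His profit is at most
$$\Gamma+H+\max_d|\ell(d)|-\min\{D,(r-\gamma-r')M\}.$$
Choose $C_2$ so that this is at most $\Gamma-1-3/P_{\min}$ for all large $T$.

*Step 4: the first bet.* By Steps 2 and 3 and symmetry, each type's continuation value is at least $3/P_{\min}$ higher after the truthful report than after the false one. Waiting produces the false report with probability at least $P_{\min}$, and first-period profits lie in $(-1,1)$. So every best response reports truthfully, and Step 2 applies. $\blacksquare$

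**Proof of (T4:2).** Divide time into blocks of lengths $2,3,4,\dots$, and run the policy of (T4:1) afresh in each block. Play in one block has no effect on later blocks. A horizon-aware best response is therefore optimal within each completed block, almost surely given the past. By time $T$ there are $O(\sqrt T)$ completed blocks, and the unfinished block has length $O(\sqrt T)$. Summing the bounds proves the claim. $\blacksquare$

## Appendix D: On the Generalized Threshold (Theorems 5 and 6)

### D.1. A Sufficient Condition for Bounded Regret

Allow $k$ hypotheses and blocking probability $q$. Identity (2.1) remains valid when blocked attempts are counted as waits.

**Lemma D.1.** *Let $\gamma>\gamma'>e$, and let $M,\delta_0>0$. Suppose that for each $p$ in the interior of the simplex there are a line $s_p$ and scores $\ell_i(d)$ such that:*

*(a) $\sum_ip_i\ell_i(d)=0$ and $|\ell_i(d)|\le M(1-p_i)$ for $d=\pm1$;*

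*(b) under $H_i$ at line $s_p$, the expected score $\ell_i(d_t)$ of each action is at least its expected profit at commission $\gamma'$;*

*(c) $s_p$ is optimal under $H_i$ whenever $p_i>1-\delta_0$.*

*Then some deterministic policy has bounded regret at commission $\gamma$.*

*Proof.* Let $w_0=\min_{s,\,i\ne j}|\rho_i(s)-\rho_j(s)|>0$. At line $s_p$, define
$$\tau_{ij}(d)=\operatorname{sign}(\rho_i-\rho_j)\,(d-\rho_i-\rho_j).$$
Then $\tau_{ij}=-\tau_{ji}$ and $|\tau_{ij}|\le2$. Under $H_i$, a myopic bet gives $\tau_{ij}$ the mean $|\rho_i-\rho_j|$.

Put $D=(1-q)(\gamma-\gamma')$ and $\ell_i'=\ell_i+\frac D8\sum_jp_j\tau_{ij}$. These scores satisfy (a) with $M'=M+D/4$. Choose $\theta>0$ with $\theta M'\le\frac12$ and $\theta M'^2\le Dw_0/16$.

The policy starts from uniform $p$, quotes $s_p$, and updates
$$p_i\leftarrow p_i\big(1+\theta\ell'_i(d_t)\big).$$
By (a), $p$ stays in the interior of the simplex.

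Work under $H_i$, and use $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. If he attempts a bet, the expected increase in $\theta^{-1}\log p_i$ exceeds his expected profit at commission $\gamma$ by at least $D-D/4-D/16\ge D/2$. If he waits, the expected increase is at least $(Dw_0/16)(1-p_i)$.

Let $N'$ be the expected number of attempts, and $W'$ the expected number of voluntary waits at nonoptimal lines. Summing and using (c) and $p_i\le1$,
$$V(T)+\frac D2N'(T)+\frac{Dw_0\delta_0}{16}W'(T)\le\frac{\log k}{\theta}.$$

Thus profit is bounded above. A best response has $V(T)\ge0$ or $\liminf V(T)\ge0$, according to its kind. Since $N'$ and $W'$ are nondecreasing, they are bounded in either case. Regret is at most $N'+W'$. $\blacksquare$

We use the following scores in both theorems. At any line with $|\mu_p|\le\gamma'$, let $P_p=\sum_ip_iP_i$ and
$$\ell_i(d)=\big(\tfrac12+\gamma'\big)\Big(\frac{P_i(d)}{P_p(d)}-1\Big).\tag{D.1}$$

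These satisfy (a), because $|P_i-P_p|\le1-p_i$ and $P_p\ge P_{\min}$. They also satisfy (b) for every $q$. Indeed, $P_p(d)\le\frac12+\gamma'$ gives $\ell_i(d)\ge d\rho_i-\gamma'$, and the Cauchy–Schwarz inequality gives $\sum_dP_i(d)\ell_i(d)\ge0$.

Take $\delta_0=\gamma'-e<\frac12$. If $p_i>1-\delta_0$, an optimal line for $H_i$ has $|\mu_p|\le\gamma'$. At such $p$, we use that line with (D.1), which ensures (c). It remains to handle the other $p$.

### D.2. Proof of Theorem 5

The lower bound follows from (3.1), with a $k$-term mixture, and (2.2). For the upper bound, choose $\gamma'\in(\gamma^*,\gamma)$, and note that $\gamma'>e$ because $\gamma^*\ge e$. At each remaining $p$, use a line minimizing $|\mu_p|$ with the scores (D.1). Lemma D.1 applies.

For the statement about pairs, monotonicity in $s$ gives
$$\min_s|\mu_p(s)|=\max_{0\le j\le n}\min\{\mu_p(s^j),-\mu_p(s^{j+1})\},$$
where $\mu_p(s^0)=+\infty$ and $\mu_p(s^{n+1})=-\infty$.

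For $j\in\{0,n\}$, the inner expression is linear in $p$, so it is maximized by a single hypothesis. For other $j$, the map $p\mapsto(\mu_p(s^j),-\mu_p(s^{j+1}))$ sends the simplex onto a possibly degenerate polygon. The smaller coordinate is maximized at a boundary point, which is a mixture of at most two hypotheses. $\blacksquare$

### D.3. Proof of Theorem 6

The function $U$ is nonincreasing. Suppose $e<\gamma<\gamma^*(q)$, so that $U(\gamma)>0$, and fix $p$ attaining $U(\gamma)$. At each quoted line, let the types play an optimal nonrevealing pair. The public history has the same law under both hypotheses, so the weighted profit is at least $U(\gamma)T$. Regret is at least profit, which gives the lower bound.

For the upper bound, choose $\gamma'\in(\gamma^*(q),\gamma)$. Then $U(\gamma')\le0$. For $p\in[\delta_0,1-\delta_0]$, choose a line with $u_{\gamma'}(p,s)\le0$. At that line, let $R_i(a)$ be type $i$'s expected profit from action $a$ at commission $\gamma'$, and let $\Lambda_i(a)$ be the resulting probability of $d_t=+1$. Extend both linearly to mixed actions.

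We claim that, for some $B$ independent of $p$, all pairs of mixed actions satisfy
$$(1-p)R_0+pR_1-B|\Lambda_0-\Lambda_1|\le0.$$
If no pair is nonrevealing, then $|\Lambda_0-\Lambda_1|$ is bounded away from zero by compactness, and the claim follows. Otherwise, use the bound of Hoffman (1952): the distance to the solution set of a feasible finite linear system is at most a constant times the largest constraint violation. Every pair is then within distance $C|\Lambda_0-\Lambda_1|$ of a nonrevealing pair, whose weighted profit is nonpositive. There are finitely many lines, so one $B$ suffices.

By the minimax theorem, some $y\in[-B,B]$ satisfies
$$\max_a\big[(1-p)R_0(a)+y\Lambda_0(a)\big]+\max_a\big[pR_1(a)-y\Lambda_1(a)\big]\le0.$$
Let $z$ be the second maximum, and define
$$\varphi(d)=z+y\,\mathbb I\{d=+1\},\qquad\ell_1=\frac\varphi p,\qquad\ell_0=-\frac{\varphi}{1-p}.$$
The definition of $z$ and the preceding inequality give (b). The weighted scores sum to zero, and they are uniformly bounded because $p,1-p\ge\delta_0$. This gives (a), and Lemma D.1 completes the proof. $\blacksquare$
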